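# Rare Jumps Set the Cost of Learning While Scheduling: Optimal Sensor Scheduling Beyond Gaussian Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative perception, a vehicle must track which neighbor offers the most useful sensor data while observing only the neighbor it schedules. The mobility-aware sensor scheduling (MASS) algorithm was analyzed for perception gains with Gaussian increments, an assumption motivated by the central limit theorem. A perception gain, however, is a weighted count of objects and moves in jumps. We ask whether this matters, and determine the optimal regret, with its leading constant, for every symmetric increment $X$ of small variance $\sigma^2$. Its order is

$$\sigma^2\log^2(1/\sigma)+\int_0^1 z\sqrt{P(|X|>z)}\,dz .$$

Gain processes with the same variance and the same Brownian limit can therefore have any regret exponent between 1 and 2. An explicit index rule attains the optimal constant. We also find the regret of MASS itself. It should be tuned with the fourth moment of $X$, and it is then within a factor $O(\sqrt{\log(1/\sigma)})$ of optimal. This factor cannot be improved.

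**Index Terms:** Cooperative perception, sensor scheduling, restless multi-armed bandit, jump processes.

## I. Introduction

A connected vehicle can see behind an obstacle by requesting sensor data from a cooperative vehicle (CoV). When bandwidth allows one request per slot, it must decide whom to ask. Jia, Mao, Sun, Zhou and Niu [1] proposed to learn this from past requests. Their MASS algorithm schedules the CoV that maximizes its last-seen gain plus $\beta\sqrt{\text{idle time}}$. For two candidates whose gains are reflected Gaussian random walks with step variance $\sigma^2$, they bound the average regret by $O(\sigma^2\log^3(1/\sigma))$ at $\beta=15\sigma\log(1/\sigma)$.

The gain in [1] is the total weight of the objects that a CoV newly reveals. It changes abruptly whenever an occlusion opens or closes. The Gaussian model is justified there by the central limit theorem, which suggests that only the variance of these changes matters. This raises a question. *If two gain processes have the same variance and the same Brownian limit, are they equally costly to track, and should they be scheduled in the same way?*

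Both answers are no. The contributions are as follows, where $L=\log(1/\sigma)$.

1. We give an explicit formula for the optimal regret with any fixed number of candidates. Its relative error vanishes as $\sigma\to0$, uniformly over all symmetric increment laws. At a given variance, the optimal regret ranges from order $\sigma^2L^2$ to order $\sigma$, and the Gaussian law is asymptotically the easiest.
2. We construct a jump-aware index rule, J-MASS, that attains this formula. Like MASS, it stores one gain and one time stamp per CoV.
3. With $\kappa^4=\mathbb EX^4$, we show that MASS has regret of order $\beta^2L+\kappa^4/\beta^2$ over a range of $\beta$ that includes the tuning of [1]. Its best regret over all $\beta$ has order $\sigma^2L^2+\kappa^2\sqrt L$.

Section II reviews earlier work, and Section III states the model. Section IV presents the algorithm, Section V the results, and Section VI three examples. Section VII concludes. The proofs are in the appendices.

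## II. Related Work

### A. Bandits with Drifting Rewards

The reflected random walk model is due to Slivkins and Upfal [2]. For $K$ arms with exactly observed states and light-tailed increments, they prove a lower bound $\Omega(K\sigma^2)$ and match it up to logarithmic factors. Their paper and [1] are the closest to this one. We borrow from them the notion of a well-behaved time, and the idea of spreading the cost of an exploration over an idle period and then using stationarity.

A square-root idle-time bonus already appears in Sutton's Dyna architecture [3], and C-MASS [4] uses it to schedule several CoVs at once. Other work treats autoregressive rewards [5] and mixing or Gaussian processes [6]. To our knowledge, none of this work determines how the optimal regret depends on the increment law.

### B. Abrupt Changes and Heavy Tails

Abrupt changes have been studied in the worst case, given a number of change points [7] or a variation budget [8]. Such bounds do not resolve the distribution of the jump sizes. The square-root balance between the cost of a check and the cost of an undetected change is classical in inspection theory [9], [10]. It is the origin of the rate $\nu_J$ below.

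Kurtosis and Lévy jumps appear in [11] and [12] as properties of the payoffs of an arm whose quality is fixed. In high-dimensional Gaussian bandits, [13] finds that wide optimism depends on a fourth moment while the optimal value does not. In the present problem, the optimal value itself depends on the tails.

## III. System Model and Problem Formulation

### A. Perception Gains

There are $K\ge2$ fixed candidates. Let $f(z)=\operatorname{dist}(z,2\mathbb Z)$ be the map that reflects the line into $[0,1]$. As in [1], the gains start independently and uniformly on $[0,1]$, and each slot replaces a gain $x$ by $f(x+X)$, with independent copies of $X$.

We assume only that $X$ is symmetric. Reducing $X$ modulo 2 does not change the process, so we take $|X|\le1$. Put

$$\sigma^2=\mathbb EX^2>0,\qquad \kappa^4=\mathbb EX^4,\qquad L=\log\frac1\sigma,\qquad J=\int_0^1z\sqrt{P(|X|>z)}\,dz .$$

Then $\sigma\le\kappa\le\sqrt\sigma$. Let $S_u$ be a sum of $u$ independent copies of $X$.

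By symmetry, the gains can be realized as $G_i(t)=f(U_i+S_i(t))$. Here the $U_i$ are uniform on $[0,2)$, the $S_i(\cdot)$ are two-sided random walks with step $X$, and all are independent. Two facts follow.

- **(F1)** For fixed $t$, the gain vector is uniform on $[0,1]^K$ and independent of the walks. Also $|G_i(t)-G_i(t')|\le|S_i(t)-S_i(t')|$.
- **(F2)** The gains are independent Markov chains. Started at $x$, each has the law of $(f(x+S_u))_{u\ge0}$.

### B. Problem Formulation

In slot $t$, an algorithm schedules a CoV $a_t$ and observes only $G_{a_t}(t)$. It may be randomized, and it may know the trip length $T$ and the law of $X$. Its expected average regret is

$$\bar R=\frac1T\sum_{t=1}^T\mathbb E\Delta_t,\qquad \Delta_t=\max_iG_i(t)-G_{a_t}(t).$$

Let $\bar R^*$ be the infimum over all algorithms.

Just before the decision in slot $t$, CoV $i$ has last-seen gain $\hat g_i$, last-seen time $\tau_i$, and *age* $u_i=t-\tau_i$. An unseen CoV has infinite age. Decisions do not depend on unobserved values. Hence, given the observed history and the paths of any other CoVs, the gain $G_i(t)$ of a seen CoV has the law of $f(\hat g_i+S_{u_i})$.

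## IV. J-MASS: Jump-Aware Sensor Scheduling Algorithm

A *pair* $p=(x,y)$ consists of a gain $x\in[0,1]$ and a competing level $y>x$. Its *gap* is $\delta=y-x$. Define

$$m_u(p)=\mathbb E\big(f(x+S_u)-y\big)^+,\qquad m=m_1 .$$

The following heuristic motivates the algorithm. Suppose a trailing CoV is explored $v$ times per slot on average. Exploration costs $\delta v$ per slot, and undetected jumps above $y$ cost about $m/(2v)$. The gap can also be closed by many small steps, with probability about $\exp(-\delta^2v/(2\sigma^2))$. This is so sensitive to $v$ that it acts as a constraint. We therefore set

$$\nu_D=\frac{4\sigma^2\log_+(\delta/\sigma)}{\delta^2},\qquad \nu_J=\sqrt{\frac m{2\delta}},\qquad r(p)=\inf_{v>\nu_D}\Big(\delta v+\frac m{2v}\Big), \tag{1}$$

where $\log_+=\max\{\log,0\}$. The minimizing rate is $\nu_*=\max\{\nu_D,\nu_J\}$, and

$$\max\{\delta\nu_D,\,2\delta\nu_J\}\le r\le\delta\nu_D+2\delta\nu_J. \tag{2}$$

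J-MASS explores at rate $\nu_*$, with safeguards of lower-order cost. Let

$$\eta=L^{-1/30},\qquad \epsilon=\eta^3,\qquad \theta=\sigma L^{2/5},\qquad q(\delta)=\big(\mathbb E\min\{|X|/\delta,1\}^6\big)^{1/2},$$

and define

$$\nu(p)=\max\big\{(1+\eta)\nu_D,\ \nu_J,\ \eta q(\delta),\ \theta^2/\delta^2\big\}. \tag{3}$$

The index of a CoV is the highest level against which it is due for exploration:

$$I(x,u)=\sup\{y>x:\ u\,\nu(x,y)\ge1\}. \tag{4}$$

> **Algorithm 1 (J-MASS).** In each slot $t$:
> 1. If some CoV is unseen, schedule it.
> 2. Otherwise schedule $a_t\in\arg\max_iI(\hat g_i,t-\tau_i)$, breaking ties by a fixed rule.
> 3. Set $\hat g_{a_t}=G_{a_t}(t)$ and $\tau_{a_t}=t$.

MASS is the same procedure with $\nu=\beta^2/\delta^2$, which gives $I(x,u)=x+\beta\sqrt u$. J-MASS needs no additional messages, and each index is found by a one-dimensional monotone search.

## V. Performance Analysis

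### A. Assumptions and Basic Estimates

Throughout, $T\ge\sigma^{-2}$ and $\sigma$ is below a threshold that depends only on $K$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, also depend only on $K$. In particular, **every estimate is uniform in the law of $X$**. We often use

$$\chi:=\frac{\sigma^2}{(\epsilon\theta)^2}=L^{-3/5}=o(\eta).$$

Let $Y_i(t)=\max_{j\ne i}G_j(t)$. For a function $F$ of pairs, (F1) gives

$$\langle F\rangle:=\sum_i\mathbb E\big[F(G_i(t),Y_i(t));\,G_i(t)<Y_i(t)\big]=K(K-1)\iint_{0<x<y<1}F(x,y)\,y^{K-2}\,dx\,dy .$$

The formula for the optimal regret will be

$$\Psi=\langle r\rangle .$$

A pair $p'$ is *near* $p$ if each coordinate differs by at most $4\epsilon\delta$, where $\delta$ is the gap of $p$. A slot $t$ is *well-behaved* if $|S_j(t)-S_j(t-u)|\le\epsilon\theta\sqrt u$ for all $j$ and all $1\le u\le\theta^{-2}$. Functions written without arguments are evaluated at $p$.

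**Lemma 1.**

a) *The function $q$ is nonincreasing, $\delta^3q(\delta)$ is nondecreasing, and $P(|X|>\gamma\delta)\le\gamma^{-6}q^2$ for $0<\gamma\le1$. Each of $\nu_D,\nu_J,q$ is at most $2\sigma/\delta$. If $p'$ is near $p$, then $|m(p')-m(p)|\le C\epsilon\delta q^2$.*

b) *We have $\langle\delta q\rangle\le CJ$, $\langle\delta\nu_J\rangle\asymp J$, and $\langle\delta\nu_D\rangle=2K\sigma^2L^2+O(\sigma^2L)$.*

c) *We have $\kappa^2/3\le J\le\min\{\kappa^2\sqrt L,\ \sigma/2\}$.*

d) *Each slot is well-behaved with probability at least $1-\eta$.*

*Proof.* See Appendix A.

The next lemma separates the two ways of closing a gap. Let $\mathcal D$ be the set of pairs with $\delta\ge\sigma^{1-\eta}$ and $y+2\delta\le1$ if $\kappa\le\sigma L^2$. Let $\mathcal D$ be empty otherwise.

**Lemma 2.** *Let $\delta\ge\theta/(2\epsilon)$ and $1\le u\le2\delta^2/\theta^2$, and let $p'$ be near $p$.*

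a) *If $u\nu_D\le1$ and $u\eta q\le2$, then $m_u(p)\le um+C\eta\delta q+C\sigma^2/\delta$.*

b) *We have $m_u(p')\ge(1-\eta)\,u\,(m-C\epsilon\delta q^2)^+$.*

c) *If $p\in\mathcal D$ and $u\nu_D\ge1+\eta$, then $m_u(p')\ge L\delta\nu_D$.*

*Proof.* See Appendix B.

### B. The Optimal Regret

One upper bound covers both J-MASS and MASS. Call a rate function $\nu$ *admissible with width* $w\in[\theta,1]$ if:

- it is continuous and nonincreasing in $y$;
- $w^2/\delta^2\le\nu\le\max\{w^2/\delta^2,\,w/\delta\}$;
- $\nu(p')=(1+O(\eta))\nu(p)$ whenever $p'$ is near $p$.

**Lemma 3.** *Let $\nu$ be admissible with width $w$. Let $A,H\ge0$ be functions of pairs with $A\le2\delta\nu^2$. Suppose that*

$$m_u(p')\le uA(p)+H(p)$$

*whenever $\delta\ge w/\epsilon$, the pairs $p',p''$ are near $p$, and $u\le K+1/\nu(p'')$. Then the index rule (4) satisfies*

$$\bar R\le(1+C\eta)\Big\langle\Big(\delta\nu+\frac A{2\nu}+H\Big)\mathbf 1\{\delta\ge w/\epsilon\}\Big\rangle+C\,\frac{w^2+\sigma^2L}{\epsilon^2}.$$

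*Proof.* See Appendix C.

**Theorem 1 (Optimal Regret).** *For every symmetric increment law,*

$$(1-C\eta)\Psi\le\bar R^*\le\bar R_{\text{J-MASS}}\le(1+C\eta)\Psi,\qquad\text{and}\qquad\Psi\asymp\sigma^2L^2+J .$$

*Proof.* See Appendix D.

*Remark.* By (2) and Lemma 1,

$$2K\sigma^2L^2-C\sigma^2L\le\Psi\le2K\sigma^2L^2+C\sigma^2L+CJ. \tag{5}$$

So no law is asymptotically easier than the Gaussian, and the Gaussian order of regret holds exactly when $J=O(\sigma^2L^2)$. The central limit theorem misses the term $J$ because it describes the typical motion of an idle gain. A good scheduler explores often enough that only atypical motion can close the gap.

### C. The Regret of MASS

**Lemma 4.** *Let $\theta\le b\le\sigma^{1/3}$.*

a) *If $\beta\ge b$, then $\bar R_{\rm MASS}(\beta)\ge cb^2L$.*

b) *If $0\le\beta\le b$, then $\bar R_{\rm MASS}(\beta)\ge c\kappa^4/b^2-C\sigma^2$.*

*Proof.* See Appendix E.

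**Theorem 2 (MASS).** *There is an absolute constant $C_0\ge1$ such that*

$$\bar R_{\rm MASS}(\beta)\asymp\beta^2L+\frac{\kappa^4}{\beta^2}\qquad\text{for }\ C_0\sigma\sqrt L\le\beta\le\sigma^{1/3}.$$

*Moreover,*

$$\inf_{\beta\ge0}\bar R_{\rm MASS}(\beta)\asymp\sigma^2L^2+\kappa^2\sqrt L\le C\sqrt L\,\bar R^*,$$

*and this order is attained at $\beta_\circ=C_0\sigma\sqrt L+\kappa L^{-1/4}$.*

*Proof.* See Appendix F.

*Remark.* At the tuning $\beta=15\sigma L$ of [1], the regret has order $\sigma^2L^3+\kappa^4/(\sigma L)^2$. The guarantee $O(\sigma^2L^3)$ therefore holds if and only if the kurtosis $\kappa^4/\sigma^4$ is $O(L^5)$.

## VI. Case Studies

The table applies Theorems 1 and 2 as $\sigma\to0$. Entries marked $\sim$ are asymptotic equivalents, and the others are orders.

| Increment law | Optimal regret | MASS, best $\beta$ | MASS, $\beta=15\sigma L$ |
|---|---|---|---|
| Bounded kurtosis | $\sim2K\sigma^2L^2$ | $\sigma^2L^2$ | $\sigma^2L^3$ |
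| Jumps of size $a=\sigma^\gamma$, $0<\gamma<1$ | $\sim\frac\pi8Ka\sigma$ | $a\sigma\sqrt L$ | $a^2/L^2$ |
| Tail exponent $2<\alpha<4$ | $\sigma^{\alpha/2}$ | $\sigma^{\alpha/2}\sqrt L$ | $\sigma^{\alpha-2}/L^2$ |

**Bounded kurtosis.** This includes the Gaussian model. Lemma 1(c) gives $J=O(\sigma^2\sqrt L)$, and (5) applies.

**Objects of equal weight.** Let $X=\pm a$ with probability $\rho/2$ each and $X=0$ otherwise. Then $\sigma=a\sqrt\rho$ and $\kappa^2=a\sigma$. For $a\le x\le1-a$ we have $m=\rho(a-\delta)^+/2$. The remaining values of $x$ contribute $O(a^2\sigma)$ to $\langle\delta\nu_J\rangle$. By (2),

$$\Psi\sim K\int_0^a\sqrt{\rho\,\delta(a-\delta)}\,d\delta=\frac\pi8Ka\sigma .$$

Since $a\to0$, these gains converge on the time scale $\sigma^{-2}$ to the same reflected Brownian motion as Gaussian gains do. Yet their regret exponent is $1+\gamma$, which can be any number in $(1,2)$.

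Away from the boundary, the rate $\nu_J$ corresponds here to the bonus $a\rho u^2/(4+\rho u^2)$. This grows quadratically with the age and then saturates, unlike $\beta\sqrt u$.

**Power tails.** Fix a symmetric $\xi$ with $P(|\xi|>z)\asymp z^{-\alpha}$ for $z\ge1$, where $\alpha>2$. Let $X$ be a small multiple of $\xi$, clipped to $[-1,1]$. Constants may now depend on $\xi$. For $\alpha<4$, integration gives $J\asymp\kappa^2\asymp\sigma^{\alpha/2}$. For $\alpha\ge4$, it gives $J=O(\sigma^2L)$, so $\bar R^*\sim2K\sigma^2L^2$. Thus the Gaussian answer needs $\alpha\ge4$, although the central limit theorem holds for all $\alpha>2$.

## VII. Conclusion

The cost of learning while scheduling is not determined by the variance of the gains. For every symmetric increment law it is asymptotically $\Psi$, and an index rule attains it. MASS stays within a factor $O(\sqrt{\log(1/\sigma)})$ of this value if its parameter accounts for the fourth moment.

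The results assume a fixed candidate set, and J-MASS uses the increment law. The error term $L^{-1/30}$ has not been optimized and gives no numerical guarantee at moderate $\sigma$. Arriving and departing candidates, asymmetric increments, and evaluation on traffic traces are left open.

## Appendix A: Proof of Lemma 1

a) The first three statements follow from the definition of $q$. The bounds by $2\sigma/\delta$ follow from $\log z\le z/e$, from $q^2\le\sigma^2/\delta^2$, and from $m\le\mathbb E(|X|-\delta)^+\le\sigma^2/\delta$. The integrands defining $m(p)$ and $m(p')$ differ by at most $8\epsilon\delta$, and both vanish unless $|X|>\delta/2$. This gives the last statement.

b) If $F$ depends only on the gap, then $\langle F\rangle=K\int_0^1F(\delta)(1-\delta^{K-1})\,d\delta$. This gives the estimate for $\delta\nu_D$. Dyadic decomposition and subadditivity of the square root give

$$q\le\sum_{k\ge0}2^{-3k}\sqrt{P(|X|>2^{-k-1}\delta)},\qquad \nu_J\le\sum_{k\ge0}2^{k/2}\sqrt{P(|X|>2^k\delta)} .$$

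Multiplying by $\delta$ and integrating bounds $\langle\delta q\rangle$ and $\langle\delta\nu_J\rangle$ by $CJ$. For the reverse bound, note that

$$f(x+z)\ge x+z/2\qquad(0\le x\le\tfrac14,\ 0\le z\le1). \tag{6}$$

So $m\ge\frac12\delta P(|X|>4\delta)$ for $x\le1/4$. Integrating over $x\in[1/8,1/4]$ and $\delta\le1/4$ gives $\langle\delta\nu_J\rangle\ge cJ$.

c) Monotonicity gives $z^2\sqrt{P(|X|>z)}\le2J$, so $\kappa^4=4\int_0^1z^3P(|X|>z)\,dz\le8J^2$. Cauchy–Schwarz on $[\sigma,1]$ gives $J\le(\sigma^2+\kappa^2\sqrt L)/2$. On $[0,1]$ it gives $J^2\le\frac12\int_0^1zP(|X|>z)\,dz=\sigma^2/4$.

d) We use the Fuk–Nagaev inequality [14] with exponent 6. For i.i.d. centered $\xi_k$ of variance at most $\sigma^2$, it states, with absolute constants, that

$$P\Big(\Big|\sum_{k\le u}\xi_k\Big|>z\Big)\le Cu\,\mathbb E\xi_1^6/z^6+2e^{-cz^2/(u\sigma^2)}.$$

Apply it to $X\mathbf 1\{|X|\le z\}$ and add $uP(|X|>z)$. This gives

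$$P(|S_u|>z)\le Cu\,q(z)^2+2e^{-cz^2/(u\sigma^2)}. \tag{7}$$

Put $z_k=\epsilon\theta2^{(k-1)/2}$. By Lévy's maximal inequality and (7), a slot fails to be well-behaved with probability at most

$$2K\sum_{0\le k\le CL}P(|S_{2^k}|>z_k)\le\frac C{(\epsilon\theta)^2}\sum_kz_k^2q(z_k)^2+CLe^{-c/\chi}.$$

Summing two geometric series gives $\sum_kz_k^2\min\{|X|/z_k,1\}^6\le CX^2$. The failure probability is therefore $O(\chi)$. ∎

## Appendix B: Proof of Lemma 2

Write $S_u=X_1+\dots+X_u$.

a) For each $k$,

$$(f(x+S_u)-y)^+\le(f(x+X_k)-y)^++|S_u-X_k|.$$

By a union bound, the event that some $|X_k|$ exceeds $\delta/8$ contributes at most

$$um+uP(|X|>\delta/8)\,\sigma\sqrt u\le um+C\delta q\,\frac{\sigma}{\eta\theta}\le um+C\eta\delta q .$$

The complementary event contributes at most $\mathbb E(|S'_u|-\delta)^+$, where $S'_u$ has steps $X'=X\mathbf 1\{|X|\le\delta/8\}$.

Put $\ell=\log(\delta/\sigma)$ and $\lambda=4\ell/\delta$. Then $|\lambda X'|\le\ell/2$, and Cauchy–Schwarz gives $\mathbb EX'^4\le\sigma\delta^3q$. By symmetry and $\cosh z\le1+z^2/2+z^4e^{|z|}$,

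$$u\log\mathbb Ee^{\lambda X'}\le\frac{u\lambda^2\sigma^2}2+Cuq\,\ell^4e^{-\ell/2}\le2\ell+C .$$

The last step uses $u\nu_D\le1$, $uq\le2/\eta$ and $e^\ell\ge\sqrt L/2$. Hence

$$\mathbb E(|S'_u|-\delta)^+\le\frac2\lambda e^{-4\ell+2\ell+C}\le\frac{C\sigma^2}\delta .$$

b) For each $k$, consider the event that $X_k$ is the only step larger than $\delta/2$ in absolute value and that $|S_u-X_k|\le\epsilon\delta$. These events are disjoint. The conditions on the other steps are independent of $X_k$ and have probability at least $1-C\chi\ge1-\eta$, by Chebyshev's inequality. On the $k$th event,

$$(f(x'+S_u)-y')^+\ge(f(x+X_k)-y)^+-9\epsilon\delta .$$

Taking expectations and summing gives $m_u(p')\ge(1-\eta)u\,\big(m-9\epsilon\delta P(|X|>\delta/2)\big)^+$. Now apply Lemma 1(a).

c) Here $\eta L\le\ell\le L$ and $u\ge1/\epsilon$. Split the steps into two blocks, each of length $k\ge(1-\epsilon)u/2$. If both block sums lie in $[(\frac12+5\epsilon)\delta,\ \delta]$, then $y'+2\epsilon\delta\le x'+S_u\le1$.

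In units of $\sigma\sqrt k$, this interval contains $[z,3z/2]$, where $z\ge1$ is its left endpoint and

$$\frac{z^2}2\le\frac{1+O(\epsilon)}{1+\eta}\,\ell\le(1-\eta/2)\ell .$$

Its standard normal probability is thus at least $cL^{-1/2}e^{-\ell}e^{\eta\ell/2}$. The Berry–Esseen error is at most $C\kappa^3/(\sigma^3\sqrt k)\le CL^7e^{-\ell}$. Since $e^{\eta\ell/2}\ge e^{\eta^2L/2}$ exceeds every power of $L$, each block succeeds with probability at least $L^2e^{-\ell}$. Therefore

$$m_u(p')\ge2\epsilon\delta L^4\sigma^2/\delta^2\ge L\delta\nu_D.\qquad∎$$

## Appendix C: Proof of Lemma 3

Admissibility gives $I(x,u)\ge x+w\sqrt u$ for all $u$, and $I(x,u)\le x+Kw$ for $u\le K$. For $y>x$, the inequality $y\le I(x,u)$ is equivalent to $u\nu(x,y)\ge1$. The first $2K$ slots contribute at most $2K\sigma^2$ to $\bar R$, so consider $t>2K$.

**Step 1: Deterministic properties.** Call a CoV *fresh* if its age is at most $K$, and *stale* otherwise. Put

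$$\Lambda=\max_{j\text{ fresh}}G_j(t),\qquad W=2Kw+\sum_{j\text{ fresh}}\ \max_{1\le v\le K}|G_j(t)-G_j(t-v)| .$$

Suppose $i$ is stale. Then some other CoV was scheduled twice in the last $K$ slots. On the second occasion its index was below $\Lambda+W$ and at least that of $i$. So $I(\hat g_i,u_i-K)<\Lambda+W$, which gives

$$u_i\le K+\frac1{\nu(\hat g_i,\Lambda+W)},\qquad \Lambda+W-\hat g_i\ge cw\sqrt{u_i}. \tag{8}$$

Comparing the scheduled CoV with a fresh CoV that attains $\Lambda$ gives

$$I(\hat g_{a_t},u_{a_t})\ge\Lambda-W. \tag{9}$$

If $a_t$ is fresh, the same comparison gives $\Lambda-G_{a_t}(t)\le W$. Finally,

$$\Delta_t\le\mathbf 1\{a_t\text{ fresh}\}(\Lambda-G_{a_t}(t))+\sum_{i\text{ stale}}Q_i, \tag{10}$$

where $Q_i=(G_i(t)-\Lambda)^++\mathbf 1\{a_t=i\}(\Lambda-G_i(t))^+$.

**Step 2: Small gaps.** If $Z\ge0$ is a function of the walks and $j\ne k$, then (F1) gives

$$\mathbb E\big[|G_j(t)-G_k(t)|;\ |G_j(t)-G_k(t)|\le Z\big]\le\mathbb EZ^2. \tag{11}$$

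Let $W_i=2Kw+\sum_{j\ne i}\max_{v\le K}|S_j(t)-S_j(t-v)|$, so $\mathbb EW_i^2\le Cw^2$. Taking $Z=\sum_iW_i$ bounds the expectation of the first term of (10) by $Cw^2$.

For stale $i$ we have $W\le W_i$. Put $\hat\delta=\Lambda-\hat g_i$ and suppose $\hat\delta<2W/\epsilon$. By (8), $|\hat\delta|\le2W_i/\epsilon$ and $u_i\le N:=CW_i^2/(\epsilon w)^2$. Hence

$$Q_i\le|G_i(t)-\Lambda|\le Z:=2W_i/\epsilon+\max_{v\le N}|S_i(t)-S_i(t-v)| .$$

Since $N$ is independent of $S_i$, Doob's inequality gives $\mathbb EZ^2\le Cw^2/\epsilon^2$. As $\Lambda$ is the gain of another CoV, (11) bounds the contribution of this case by $Cw^2/\epsilon^2$.

**Step 3: Large gaps.** Suppose $i$ is stale and $\hat\delta\ge2W/\epsilon$. Condition on the observed history and on the paths of the fresh gains. By (8), $\sigma\sqrt{u_i}\le C\hat\delta\sigma/w\le\epsilon\hat\delta$. So the conditional mean of $Q_i$ is at most

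$$\hat Q_i=m_{u_i}(\hat g_i,\Lambda)+\mathbf 1\{a_t=i\}(1+\epsilon)\hat\delta .$$

Call the slot *counted* for $i$ if, in addition, $|G_i(t)-\hat g_i|\le\epsilon\hat\delta$ and $Y_i(t)\le\Lambda+W$. Apply Chebyshev's inequality and (8) to each stale CoV. The slot is counted with conditional probability at least $1-C\chi$. Thus this case contributes at most $(1+C\eta)\,\mathbb E[\hat Q_i;\text{counted}]$.

**Step 4: Summing the counted slots.** Fix $i$, and write $p(t)=(G_i(t),Y_i(t))$ and $\delta(t)=Y_i(t)-G_i(t)$. Partition time into epochs as follows. An epoch starting at $t_0$ has gap $\delta_0=\delta(t_0)$. If $\delta_0<2w/\epsilon$, it consists of the single slot $t_0$, which cannot be counted. Otherwise it is *long*, and it lasts while every gain stays within $\epsilon\delta_0$ of its value at $t_0$.

Consider a long epoch with $n$ slots in $[1,T]$. Let $p=p(t^*)$ for any one of these slots. Then $\delta\ge w/\epsilon$, so $s:=1/\nu(p)\ge1/\epsilon$. In every counted slot of the epoch, the pairs $(\hat g_i,\Lambda)$ and $(\hat g_i,\Lambda\pm W)$ are near $p$. By (8), such a slot has $u_i\le(1+C\eta)s$. By (9), it has $u_i\ge(1-C\eta)s$ if $a_t=i$. So at most $1+(1+C\eta)n/s$ counted slots have $a_t=i$.

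Cut the epoch after each scheduling of $i$. In the first piece the ages are distinct, so the counted ones sum to at most $Cs^2$. In a later piece of length $l$ the ages are $1,\dots,l$, so the counted ones sum to at most $(1+C\eta)ls/2$. The hypothesis on $m_u$ and the bound $As^2\le2\delta$ now give

$$\sum_{\text{counted}}\hat Q_i\le(1+C\eta)\,n\Big(\delta\nu+\frac A{2\nu}+H\Big)(p(t^*))+C\delta_0 .$$

Average over $t^*$, sum over epochs and over $i$, and take expectations. The first term gives the main term of the lemma.

It remains to sum $\delta_0$ over long epochs that start by time $T$. Epoch starts are stopping times. By Kolmogorov's inequality, with conditional probability at least $1/2$ a long epoch lasts at least $n_0=\lfloor\epsilon^2\delta_0^2/(2K\sigma^2)\rfloor$ slots, where $1\le n_0\le T$. So $\delta_0$ is at most $C$ times the conditional mean of $\sum\sigma^2/(\epsilon^2\delta(t))$, taken over the slots of the epoch before $t_0+n_0$. Therefore

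$$\mathbb E\sum_{\text{long epochs}}\delta_0\le C\sum_{t\le2T}\mathbb E\Big[\frac{\sigma^2}{\epsilon^2\delta(t)};\ \delta(t)\ge\sigma\Big]\le\frac{CT\sigma^2L}{\epsilon^2}.\qquad∎$$

## Appendix D: Proof of Theorem 1

The order of $\Psi$ follows from (2) and Lemma 1(b).

### Upper bound

The rate (3) is admissible with width $\theta$. The size bounds follow from Lemma 1(a). The term $\nu_D$ decreases for $\delta\ge\sqrt e\,\sigma$, and below that point $\theta^2/\delta^2$ dominates $(1+\eta)\nu_D$. The other terms are nonincreasing in $y$. Between near pairs, $q$ and $\max\{(1+\eta)\nu_D,\theta^2/\delta^2\}$ change by a factor $1+O(\epsilon)$. Also $\nu_J^2$ changes by $O(\epsilon\nu_J^2+\epsilon q^2)=O(\eta\nu^2)$.

Let $p,p',p'',u$ be as in Lemma 3. Then

$$u\nu_D(p')\le O(\epsilon)+\frac{1+O(\epsilon)}{1+\eta}\le1 .$$

The other hypotheses of Lemma 2(a) at $p'$ follow in the same way from the last two terms of (3). By Lemmas 2(a) and 1(a), we may take

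$$A=m,\qquad H=C\eta\delta q+C\sigma^2/\delta .$$

Since $\nu_*\le\nu\le(1+\eta)\nu_*+\eta q+\theta^2/\delta^2$, we have $\delta\nu+m/(2\nu)\le(1+\eta)r+\eta\delta q+\theta^2/\delta$. Lemma 3 gives

$$\bar R_{\text{J-MASS}}\le(1+C\eta)\Psi+C\eta J+C\theta^2L+C(\theta^2+\sigma^2L)/\epsilon^2\le(1+C\eta)\Psi .$$

### Lower bound

Fix any algorithm, and regard its random seed as drawn at time 0.

**Step 1: Splitting the regret.** A wrong decision both schedules an inferior CoV and misses a superior one. To avoid charging it twice, set $\omega_t=\min\{1,\epsilon u_{a_t}\}$ and define the cost of CoV $i$ by

$$c_i(t)=\mathbf 1\{a_t=i\}\,\omega_t\,(Y_i(t)-G_i(t))^++\mathbf 1\{a_t\ne i\}(1-\omega_t)(G_i(t)-Y_i(t))^+ .$$

Then $\sum_ic_i(t)\le\Delta_t$. In any $l$ consecutive slots, the ages of a given CoV at its second and later schedulings sum to at most $l$. Over those slots, therefore,

$$\sum\omega_t\le K(1+\epsilon l). \tag{12}$$

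**Step 2: Epochs.** Fix $i$ and write $p(t)=(G_i(t),Y_i(t))$. We use epochs whose lengths are fixed when they begin. Starting from $t_0=0$, let $\delta_0=Y_i(t_0)-G_i(t_0)$. Set $n=\lfloor\delta_0^2/\theta^2\rfloor$ if $\delta_0\ge\theta/\epsilon$, and $n=1$ otherwise. The epoch is $(t_0,t_0+n]$, and the next one starts from $t_0+n$.

Condition on the past at $t_0$ and suppose $\delta_0\ge\theta/\epsilon$. Fix any pair $p$ whose coordinates are within $\epsilon\delta_0$ of those of $p(t_0)$. Then $\delta\ge\theta/(2\epsilon)$ and $\delta^2/(2\theta^2)\le n\le2\delta^2/\theta^2$.

Cut the epoch after each scheduling of $i$. Call a piece $(t',t'+l]$ *good* if $|G_i(t')-G_i(t_0)|\le\epsilon\delta_0$ and all other gains stay within $\epsilon\delta_0$ of their initial values throughout the epoch.

Condition on the seed, on the other gains at all times, and on $G_i$ up to $t'$. This determines whether the piece is good, its length, and its decisions and weights. By (F2), a good piece that ends by scheduling $i$ has conditional expected cost at least

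$$\Gamma=(1-9\epsilon)\,\delta\min\{1,\epsilon l\}+\sum_{u=1}^{l-1}(1-\omega_{t'+u})\,m_u(p_u),$$

where $p_u=(G_i(t'),Y_i(t'+u))$ is near $p$. The first term uses $\mathbb E|S_l|\le\sigma\sqrt n\le\epsilon\delta$. The last piece of the epoch, if good, costs at least $\Gamma-\delta$.

**Step 3: The cost of a piece.** We claim that

$$\Gamma/l\ge(1-C\eta)r-C\eta\delta q-\delta\nu_D\mathbf 1\{p\notin\mathcal D\}. \tag{13}$$

If $l\le1/\epsilon$, then $\Gamma/l\ge\epsilon\delta/2\ge\theta/4\ge6\sigma\ge r$.

Now let $l>1/\epsilon$. By (12), the weights in the piece sum to at most $2K\epsilon l$. So $\sum_{u<l}(1-\omega_{t'+u})u\ge(1-C\epsilon)l^2/2$. With $\zeta=C\epsilon\delta q^2$, Lemma 2(b) gives

$$\Gamma/l\ge(1-C\eta)\Big(\frac\delta l+\frac{l(m-\zeta)^+}2\Big).$$

Set $v_0=0$ if $\nu_J\ge\nu_D$, and $v_0=(\nu_D-1/l)^+$ otherwise. Put $v=1/l+\sqrt{\zeta/\delta}+v_0$. In the first case the constraint in (1) is inactive, and in the second $v$ satisfies it. In both cases,

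$$r\le\delta v+\frac m{2v}\le\frac\delta l+\frac{l(m-\zeta)^+}2+2\sqrt{\zeta\delta}+\delta v_0 .$$

Since $\sqrt{\zeta\delta}\le C\eta\delta q$, this proves (13) if $p\notin\mathcal D$ or $\nu_J\ge\nu_D$. It also does so if $l\nu_D\le1+3\eta$, because then $\delta v_0\le3\eta r$.

In the remaining case, $r\le3\delta\nu_D$, and at least $\eta l$ values $u<l$ satisfy $u\nu_D\ge1+\eta$. Lemma 2(c) gives $\Gamma\ge(\eta-2K\epsilon)\,l\,L\delta\nu_D\ge lr$. This proves (13).

**Step 4: Averaging.** By Kolmogorov's inequality, all pieces of the epoch are good with probability at least $1-K\chi$. The loss in the last piece is $\delta\le2n\theta^2/\delta$. Costs are nonnegative, so the conditional expected cost of the epoch is at least $n\varphi(p)$, where

$$\varphi=\Big[(1-C\eta)r-C\eta\delta q-\delta\nu_D\mathbf 1\{p\notin\mathcal D\}-\frac{2\theta^2}\delta\Big]^+\mathbf 1\{\delta\ge2\theta/\epsilon\}.$$

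This holds for every $p$ allowed in Step 2, so it holds with the supremum over these $p$.

If a slot $t$ of the epoch is well-behaved, then $p(t)$ is such a pair, because $\epsilon\theta\sqrt n\le\epsilon\delta_0$. In an epoch with $\delta_0<\theta/\epsilon$, a well-behaved slot has gap below $2\theta/\epsilon$, and we read $\varphi(p(t))=0$. Summing over the epochs with $t_0\le T-\theta^{-2}$ gives

$$\mathbb E\sum_{t\le T}c_i(t)\ge\sum_{1\le t\le T-\theta^{-2}}\mathbb E[\varphi(p(t));\ t\text{ well-behaved}] .$$

By (F1), $p(t)$ is independent of whether $t$ is well-behaved. Summing over $i$ and using Lemma 1(d) gives $\bar R\ge(1-C\eta)\langle\varphi\rangle$.

It remains to check that $\langle\varphi\rangle\ge(1-C\eta)\Psi$. Gaps below $2\theta/\epsilon$ contribute $O(\sigma\theta/\epsilon)$ to $\Psi$, since $r\le6\sigma$. The terms with $q$ and $\theta^2$ cost $O(\eta J+\theta^2L)$. For the term outside $\mathcal D$ there are two cases.

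- If $\kappa>\sigma L^2$, then $J\ge\sigma^2L^4/3$, so $\langle\delta\nu_D\rangle\le CJ/L^2$.
- Otherwise, pairs with $\delta<\sigma^{1-\eta}$ contribute $O(\eta^2\sigma^2L^2)$ to $\langle\delta\nu_D\rangle$. Pairs with $y>1-2\delta$ contribute at most $C\int_0^1\delta^2\nu_D\,d\delta=O(\sigma^2L)$.

All these errors are $O(\eta\Psi)$. ∎

## Appendix E: Proof of Lemma 4

Let $\bar P(d)=T^{-1}\sum_tP(\Delta_t\ge d)$, so that $\bar R=\int_0^1\bar P(d)\,\mathrm dd$. Fix $b\le d\le1/400$ and $t_0\ge K$. Let $\mathcal E$ be the event that

$$y:=G_2(t_0)\in[\tfrac18,\tfrac14],\qquad G_1(t_0)\in[y-20d,\,y-10d],\qquad G_j(t_0)\le\tfrac1{16}\quad(j\ge3).$$

Then $P(\mathcal E)\ge cd$. Call a gain *calm* while it stays within $d$ of its value at $t_0$. The windows below have length $O(d^2/b^2)=o(T)$. By Kolmogorov's inequality, given $\mathcal E$, all gains are calm on such a window with probability $1-O(\sigma^2/b^2)$.

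a) Take the window $(t_0,t_0+n]$ with $n=\lceil C_1d^2/b^2\rceil$. By (F1) and Lemma 1(d), with probability at least $cd$ the event $\mathcal E$ holds, $t_0$ is well-behaved, and all gains are calm.

Suppose that on this event CoV 1 is idle throughout the window. In the last $K$ slots another CoV is scheduled twice, the second time with index at most $y+d+\beta\sqrt K$. At that moment CoV 1 has age $u\ge n-K$, and

$$\hat g_1\ge G_1(t_0)-\theta\sqrt u/2 .$$

This follows from well-behavedness if $u\le\theta^{-2}$, and from $G_1(t_0)\le1/4$ otherwise. So its index is at least $y-20d+\beta\sqrt{n-K}/2$. Comparing the indices gives $\sqrt{n-K}\le42d/b+2\sqrt K$, which is false for large $C_1$.

Thus CoV 1 is scheduled in the window, with regret at least $d$. Averaging over $t_0$ gives $\bar P(d)\ge cd/n\ge cb^2/d$. Integrating over $b\le d\le1/400$ proves (a).

b) Take three consecutive blocks of $n=\lceil d^2/b^2\rceil$ slots after $t_0$. For $k=1,2$, let $\mathcal A_k$ be the event that $\mathcal E$ holds, CoV 1 is calm in the first $k$ blocks, and all other CoVs are calm in all three. Define

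$$\mathcal B_0=\mathcal A_1\cap\{\text{CoV 2 is idle in block 1}\},\qquad \mathcal B_k=\mathcal A_k\cap\{\text{CoV 1 is idle in block }k+1\}.$$

Suppose $\mathcal A_2$ holds, CoV 2 is scheduled in block 1, and CoV 1 is scheduled in block 2. In block 3 the index of CoV 2 is at least $y-d$. Until CoV 1 is scheduled again, its index is at most $y-9d+b\sqrt{2n}<y-d$. So CoV 1 is idle in block 3. Hence $\mathcal A_2\subset\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2$, and one of these three events has probability at least $cd$.

On $\mathcal B_0$, every slot of block 1 has regret at least $d$.

For $k=1,2$, the event $\mathcal B_k$ is determined by the other gains and by $G_1$ up to time $t_0+kn$. Given these, the gain of CoV 1 after $u\le n$ further slots has the law of $f(x+S_u)$, where $y-21d\le x\le1/4$. Suppose exactly one step exceeds $50d$ in absolute value, that step is positive, and the other steps sum to at most $d$ in absolute value. This has probability at least $cuP(|X|>50d)$. By (6), the gain is then at least $y+3d$, so the regret is at least $d$.

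Since $nP(|X|>50d)\le1$, in every case the sum of $P(\Delta_t\ge d)$ over the three blocks is at least $cdn^2P(|X|>50d)$. Averaging over $t_0$ gives $\bar P(d)\ge cd^3P(|X|>50d)/b^2$. Therefore

$$\bar R\ge\frac c{b^2}\int_{50b}^{1/8}z^3P(|X|>z)\,dz\ge\frac{c\kappa^4}{b^2}-C\sigma^2 .$$

The last step uses $\min\{|X|,1/8\}\ge|X|/8$ and $\int_0^{50b}z^3P(|X|>z)\,dz\le Cb^2\sigma^2$. ∎

## Appendix F: Proof of Theorem 2

Let $C_0\sigma\sqrt L\le\beta\le\sigma^{1/3}$. The rate $\beta^2/\delta^2$ is admissible with width $\beta$. The ages in Lemma 3 satisfy $u\le2\delta^2/\beta^2$. By (7), for $C_0$ large enough and $\delta\le1$,

$$m_u(p')\le\int_{\delta/2}^\infty P(|S_u|>z)\,dz\le\frac{C\delta^2}{\beta^2}\int_{\delta/2}^\infty q(z)^2\,dz+C\sigma^2=:H .$$

Direct integration gives $\int_0^\infty z^3q(z)^2\,dz=\frac34\kappa^4$. So $\langle H\rangle\le C\kappa^4/\beta^2+C\sigma^2$. Lemma 3 with $A=0$ yields

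$$\bar R_{\rm MASS}(\beta)\le C(\beta^2L+\kappa^4/\beta^2).$$

The two parts of Lemma 4 with $b=\beta$ give the matching lower bound.

The value $\beta_\circ$ lies in this range, since $\kappa\le\sqrt\sigma$. Its regret has order $M:=\sigma^2L^2+\kappa^2\sqrt L$. Every other $\beta$ has regret at least $cM$:

- If $\beta\ge\beta_\circ$, apply Lemma 4(a) with $b=\beta_\circ$.
- If $\beta\le\beta_\circ$ and $\kappa^2\sqrt L\ge\sigma^2L^2$, then $\beta_\circ\asymp\kappa L^{-1/4}$. Apply Lemma 4(b) with $b=\beta_\circ$.
- If $\kappa^2\sqrt L<\sigma^2L^2$, apply the lower bound of Theorem 1.

Finally, $M\le C\sqrt L\,\bar R^*$ by Lemma 1(c) and Theorem 1. ∎
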